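# The Best Fast Rate a Regularizer Can Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing a Markov decision process biases its value, but allows an $\varepsilon$-optimal policy of the regularized problem to be learned at the fast rate $1/\varepsilon$. We ask how favorable this trade-off can be when the regularizer is chosen freely among those of bias at most $b$. We work online, with $S$ states, $A$ actions and horizon $H$. First, every policy regularizer, as well as the visitation and trajectory entropies, needs $\Omega(H^4SA/(b\varepsilon))$ episodes. This refutes the conjecture of Tiapkin et al. (2023) that the policy entropy attains $\widetilde O(H^3SA/(b\varepsilon))$. Second, for small $b$ the conjectured rate is attained by the *Bose–Einstein entropy* of the visitation distribution. Finally, no regularizer does better in $H$, $S$, $b$ or $\varepsilon$: we prove a lower bound $\Omega(H^3S/(b\varepsilon))$ that assumes neither concavity nor smoothness. The factor $A$ is necessary for concave visitation regularizers as $\varepsilon\to0$, although in bandits it can drop to $A^{2/3}$ at intermediate accuracies.

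## 1. Introduction

Many reinforcement learning (RL) algorithms maximize the expected return plus a regularizer. Tiapkin et al. (2023) showed that this has a statistical benefit. With policy entropy at temperature $\lambda$, best policy identification (BPI) takes $\widetilde O(H^8S^4A/(\lambda\varepsilon))$ episodes, whereas unregularized BPI needs $\Omega(H^3SA/\varepsilon^2)$ (Domingues et al., 2021). The price is a bias $b=\lambda H\log A$ in the value.

They asked for a fast rate that recovers the unregularized minimax rate when the bias is tuned to $b=\varepsilon$. They conjectured $\widetilde O(H^2SA/(\lambda\varepsilon))$, that is,
$$\widetilde O\big(H^3SA/(b\varepsilon)\big).\tag{1}$$
In this work we fix the bias and optimize over both the algorithm and the regularizer.

**Policy regularizers.** For the policy entropy, Tiapkin et al. (2024) improved the online rate to $\widetilde O(H^5S^2A/(\lambda\varepsilon))$. Sharp rates under KL regularization are known for bandits (Ji et al., 2026) and for discounted MDPs with a generative model (Liu, 2026). The last work leaves the online conjecture open. We show that (1) fails by a factor $H$ for *every* regularizer of the kind studied by Geist et al. (2019), and for both entropies of Tiapkin et al. (2023).

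**Bose–Einstein entropy.** The rate (1) is nevertheless attainable. We use a classical function that behaves like the Shannon entropy on small visitation probabilities and like a log-barrier on large ones. Log-barriers and inverse gap weighting over visitation distributions are established exploration tools (Lee et al., 2020; Foster et al., 2021; Li et al., 2024; Ridel & Cohen, 2026). Here the regularized objective is itself the target, at accuracies far below its bias.

**Arbitrary regularizers.** The earlier lower bounds that we know concern a given divergence or a strongly convex family (Fontaine et al., 2019; Zhao et al., 2025; Ji et al., 2026; Liu, 2026). They do not exclude that a cleverer regularizer is much easier to learn. Ours holds for any bounded function of the policy and the transitions.

Our main contributions are as follows (see Table 1).

- We prove that policy regularizers, the visitation entropy and the trajectory entropy all need $\Omega(H^4SA/(b\varepsilon))$ episodes.
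- We propose the BE-Explore algorithm, which attains (1) for the Bose–Einstein entropy.
- We prove that (1) is optimal in $H,S,b,\varepsilon$ among all regularizers. For concave visitation regularizers it is also optimal in $A$ as $\varepsilon\to0$.

| Regularizer | Source | Sample complexity |
|---|---|---|
| Policy entropy | Tiapkin et al. (2023) | $\widetilde O(H^9S^4A/(b\varepsilon))$ |
| Policy entropy | Tiapkin et al. (2024) | $\widetilde O(H^6S^2A/(b\varepsilon))$ |
| Any policy regularizer; visitation or trajectory entropy | Theorem 3.1 | $\Omega(H^4SA/(b\varepsilon))$ |
| Bose–Einstein entropy | Theorem 4.1 | $\widetilde\Theta(H^3SA/(b\varepsilon))$ |
| Any regularizer | Theorem 5.1 | $\Omega(H^3S/(b\varepsilon))$ |
| Any concave visitation regularizer, $\varepsilon\to0$ | Theorem 5.2 | $\Omega(H^3SA/(b\varepsilon))$ |

*Table 1. Leading terms for small $b$ and $\varepsilon$. Temperatures are converted through $b=\lambda H\log A$.*

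## 2. Setting

We consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$ and initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known, and the step-dependent transitions $p_h(\cdot|s,a)$ are unknown. Policies may be randomized and history-dependent, and $V^\pi$ is the expected return of $\pi$.

**Visitation distributions.** We write $x=(h,s,a)$ and let $K=HSA$ be the number of such triples. The probability that $\pi$ visits $x$ is $d^\pi(x)$. These vectors form a polytope $\mathcal K_p$, and each of its points is realized by a Markovian policy.

**Regularizers.** A *regularizer with bias $b$* is any function $\Psi(\pi,p)\in[0,b]$. The agent knows this function, and it does not depend on the rewards. There are three standard types.

- A *policy regularizer* is $\mathbb E^\pi\sum_h\Phi_h(s_h,\pi_h)$, where $\pi_h$ is the law of $a_h$ given $(s_1,a_1,\dots,s_h)$ and the $\Phi_h$ are arbitrary. Let $b_h$ be the oscillation of $\Phi_h$, taken at $s_1$ only when $h=1$. Since transitions can lead anywhere, $\sum_hb_h\le b$.
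- A *visitation regularizer* is $\psi(d^\pi)$, with $\psi$ defined on the convex set $\bigcup_p\mathcal K_p$. An example is the visitation entropy $\sum_h\mathcal H(d_h^\pi)$.
- The *trajectory entropy* is the Shannon entropy of $(s_1,a_1,\dots,s_H,a_H)$.

**Definition 2.1.** Let $J(\pi)=V^\pi+\Psi(\pi,p)$. An algorithm is $(\varepsilon,\delta)$-PAC for $\Psi$ if, for all $r$ and $p$, its output satisfies $J(\hat\pi)\ge\sup_\pi J(\pi)-\varepsilon$ with probability at least $1-\delta$. We denote by $N(\Psi,\varepsilon,\delta)$ the smallest episode budget of such an algorithm.

**Additional notation.** The letters $c,c_0,C$ denote positive absolute constants, with $c_0$ small enough. The notation $\widetilde O$ hides powers of $\log(HSA/(b\varepsilon\delta))$. All lower bounds assume $H,S\ge4$ and $\delta\le1/8$.

## 3. Policy Regularizers

We begin with the regularizers in common use.

**Theorem 3.1.** *Let $\Psi$ have bias $b\le c_0$. Suppose it is a policy regularizer, or a positive multiple of the visitation or trajectory entropy. Then for all $\varepsilon\le b/H$,*
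$$N(\Psi,\varepsilon,\delta)\ge c\,\frac{H^4SA}{b\varepsilon}.$$

For the policy entropy this reads $\Omega(H^3SA/(\lambda\varepsilon\log A))$, so the conjectured rate is false.

**Remark 3.2.** The obstruction concerns the fast regime. For $\varepsilon\ge b/H$, the slow rate of leading order $H^3SA/\varepsilon^2$ (Tiapkin et al., 2023) is still available. The theorem says that any bound proportional to $1/(b\varepsilon)$ for these regularizers loses a factor $H$ at $b=\varepsilon$.

**Proof idea.** These regularizers spread their bias over $H$ steps. In an MDP with one consequential decision per episode, only $b/H$ of it acts on that decision. We make the decision occur with probability of order $\varepsilon H/b$, so that the agent must solve an essentially unregularized bandit problem there. See Appendix A.

## 4. Bose–Einstein Entropy

In this section we construct a regularizer that can spend most of its bias on a single decision, at whichever step that decision occurs. Define
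$$g(t)=(1+t)\log(1+t)-t\log t,\qquad \mathrm{BE}(d)=\frac1K\sum_xg\big(Kd(x)\big).$$
By Jensen's inequality, $0\le\mathrm{BE}\le g(H)\le1+\log(1+H)$. Hence
$$\Psi_{\rm BE}=\beta\,\mathrm{BE}(d^\pi),\qquad\beta=\frac{b}{1+\log(1+H)},$$
has bias $b$. Put $\kappa=1/K$. The curvature of BE in a coordinate $d$ is $\kappa/(d(d+\kappa))$. For $d\le\kappa$ this is comparable to the curvature $1/d$ of the visitation entropy, whose range is of order $H\log(SA)$ instead of $\log H$.

### 4.1 The BE-Explore Algorithm

The algorithm runs an even number $T$ of rounds, with two episodes per round. Let $n^t(x)$ and $\hat p^t$ be the counts and empirical transitions before round $t$, with $\hat p^t$ arbitrary at unvisited triples. Set
$$\alpha=\log\frac{3K}\delta+S\log\big(e(1+2T)\big),\qquad u^t(x)=\min\Big\{1,\frac{4\alpha}{n^t(x)}\Big\},\qquad\sigma=\frac1{KT}.$$

**Explorer.** Imagine that a trajectory is killed with probability $u^t(x)$ at each triple $x$ it visits. The explorer's policy $\tilde\pi^t$ maximizes the probability of being killed under $\hat p^t$. It is greedy for
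$$W_h(s)=\max_a\big\{u^t(x)+(1-u^t(x))\,\hat p^t_hW_{h+1}(s,a)\big\},\qquad W_{H+1}=0.$$
This is a variant of the $1/n$ bonuses of Ménard et al. (2021).

**Planner.** The planner's policy $\pi^t$ is a Markovian policy whose visitation distribution under $\hat p^t$ maximizes, over $\mathcal K_{\hat p^t}$,
$$J_\sigma(d)=\langle r,d\rangle+\sum_x\varphi(d(x)),\qquad\varphi(y)=\beta\kappa\,g\big((y+\sigma)/\kappa\big).$$

**Sampling rule.** Round $t$ plays one episode with $\tilde\pi^t$ and one with $\pi^t$.

**Decision rule.** The output $\hat\pi$ is the uniform mixture of $\{\pi^t:T/2<t\le T\}$.

**Theorem 4.1.** *For $b,\varepsilon,\delta\in(0,1)$, BE-Explore is $(\varepsilon,\delta)$-PAC for $\Psi_{\rm BE}$ with*
$$T=\widetilde O\Big(\frac{H^3SA}{b\varepsilon}+\frac{H^3S^2A}{\varepsilon}+H^2S^3A^2\Big).$$
*Conversely, $N(\Psi_{\rm BE},\varepsilon,\delta)\ge cH^3SA/(b\varepsilon\log(2A))$ whenever $\varepsilon\le b\le c_0/\log(2A)$.*

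The first term dominates for all $\varepsilon\le b\le1/(S\sqrt A)$. At $b=\varepsilon$ the output is $2\varepsilon$-optimal for the unregularized MDP. Thus this fast rate does recover the minimax BPI rate by tuning.

**Space and time complexity.** The model takes $O(HS^2A)$ space, and one policy is stored per round. A round requires one backward induction and one concave program in $K$ variables.

### 4.2 Proof Sketch

We linearize the objective at its maximizer $d^\star$. This gives an ordinary MDP with fixed rewards, whose transition variances we call $v(x)$. Curvature converts the estimation error at $x$ into a loss of order
$$\frac K\beta\,v(x)\,(d^\star(x)+\kappa)\,\frac{d^{\pi^t}(x)}{n^t(x)}.$$
The last ratio sums to a logarithm over $t$. The law of total variance gives $\sum_xv(x)(d^\star(x)+\kappa)=\widetilde O(H^2)$. The explorer covers the triples that the planner neglects, so no optimism is needed. See Appendix B.

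## 5. Arbitrary Regularizers

We now show that a different regularizer cannot improve on Section 4.

**Theorem 5.1.** *Let $\Psi$ be any regularizer with bias $b\le c_0$. For all $\varepsilon\le b$ and $\delta\le c_0\varepsilon/b$,*
$$N(\Psi,\varepsilon,\delta)\ge c\,\frac{H^3S}{b\varepsilon}.$$

The regularizer may be discontinuous, may depend on $p$ in any way, and may be tailored to $\varepsilon$. The condition on $\delta$ costs only logarithmic factors in Theorem 4.1. Therefore, for any fixed $A$, all $\varepsilon\le b\le c_0/S$ and such $\delta$,
$$\min_{\Psi\text{ of bias }b}N(\Psi,\varepsilon,\delta)=\widetilde\Theta\Big(\frac{H^3S}{b\varepsilon}\Big).$$

**Proof idea.** Whatever $\Psi$ is, the optimal regularized value is convex in the rewards and has bounded slopes. Averaged over random rewards of spread $b$, its curvature is $O(1/b)$. This limits how strongly a near-optimal output can react to the data. On the other hand, the small bias forces the output to react. The argument combines the integration by parts of the van Trees inequality (Gill & Levit, 1995) with smoothing by perturbation (see Abernethy et al., 2014). See Appendix C.

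**Theorem 5.2.** *Let $\Psi$ be a concave visitation regularizer with bias $b\le c_0/(HSA)$. Then*
$$\liminf_{\varepsilon\to0}\ \varepsilon\,N(\Psi,\varepsilon,\delta)\ge c\,\frac{H^3SA}{b}.$$

The proof is in Appendix D. One might expect the factor $A$ at every accuracy. This is false already for bandits, where the entropy costs $A/(b\varepsilon)$ up to logarithms (Ji et al., 2026).

**Proposition 5.3.** *Let $H=2$, $b\le1$ and $\varepsilon=b/A^{1/3}$. There is a concave visitation regularizer with bias $b$ such that $N(\Psi,\varepsilon,\delta)=\widetilde O(A^{2/3}/(b\varepsilon))$.*

The regularizer is a conditional entropy; see Appendix E.

## 6. Conclusion

For small bias and a fixed number of actions, we determined the best trade-off between bias and sample complexity over all regularizers, up to logarithms. It is the one conjectured by Tiapkin et al. (2023). The Bose–Einstein entropy attains it, and no policy regularizer does. Two questions remain open.

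**Dependence on the number of actions.** Theorem 5.2 gives no explicit threshold on $\varepsilon$. At a given accuracy, the optimum over all regularizers is located only between $H^3S/(b\varepsilon)$ and $H^3SA/(b\varepsilon)$.

**Confidence and lower-order terms.** We do not know whether Theorem 5.1 holds for constant $\delta$, or whether the last two terms of Theorem 4.1 can be removed.

# Appendix

## A. Proofs for Policy Regularizers

### A.1 The Hard Family

All our lower bounds use the following variant of the MDP of Domingues et al. (2021). Here the environment, rather than the agent, selects where the decision is made. Let
$$H'=\lfloor(H-1)/2\rfloor,\qquad L=H-1-H',\qquad M=H'(S-3).$$
Then $H/4\le H'\le L$, $L\ge2$ and $HS/16\le M\le HS$.

The states are a waiting state $s_1$, two absorbing states $s_\pm$, and $S-3$ others. A *context* is a pair $i=(h,s)$ with $2\le h\le H'+1$ and $s$ among the others. Regardless of its actions, the agent waits at $s_1$ and then enters each context with overall probability $\rho/M$. With probability $1-\rho$ it waits forever.

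Action $a$ in context $i$ earns $r(i,a)$. It leads to $s_+$ with probability $\theta(i,a)$ and to $s_-$ otherwise. State $s_+$ pays 1 at each of the last $L$ steps, and all other rewards are zero.

The probability $y^\pi(i,a)$ of playing $a$ given context $i$ does not depend on $\theta$, and
$$V^\pi=\frac\rho M\sum_{i,a}y^\pi(i,a)\big(r(i,a)+L\theta(i,a)\big).\tag{2}$$

### A.2 Proof of Theorem 3.1

The next lemma hides a hard problem behind a rare event, a device that goes back to Ehrenfeucht et al. (1989).

**Lemma A.1.** *Let $\varepsilon\le\gamma\le c_0$ and $0\le\lambda\le\gamma/\log(2A)$. Then $N(\Psi,\varepsilon,\delta)\ge cH^3SA/(\gamma\varepsilon)$ in each of the following cases:*

1. *$\Psi$ is a policy regularizer with bias $b\le\min\{1,\gamma H'\}$;*
2. *$\Psi$ is $\lambda$ times the trajectory entropy;*
3. *$\Psi=\sum_x\phi(d^\pi(x))$, with $\phi$ continuous on $[0,1]$ and $0\le-\phi''(t)\le\lambda/t$ for $t>0$.*

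*Proof.* Take $\rho=\varepsilon/\gamma$, $\eta=32\gamma/L$ and $r(i,a)=0$. Let $\theta(i,a)=\frac12+\eta\mathbf 1\{a=a_i\}$, with the $a_i$ independent and uniform. Define $m(\pi)=1-\frac1M\sum_iy^\pi(i,a_i)$.

Let $\pi^\circ$ play $a_i$ in each context $i$. Elsewhere it plays uniformly in cases 2 and 3. In case 1 it maximizes $\Phi_h(s,\cdot)$, passing to a limit if the supremum is not attained. We claim that for every $\pi$,
$$\Psi(\pi,p)-\Psi(\pi^\circ,p)\le\rho\gamma+\rho\eta\,m(\pi).\tag{3}$$

*Case 1.* The contexts contribute at most $\rho\sum_hb_h/H'\le\rho\gamma$. At each step, the state distributions of $\pi$ and $\pi^\circ$ differ only by a mass of at most $\rho\eta m(\pi)$ moved between $s_+$ and $s_-$. This contributes at most $b\rho\eta m(\pi)$.

*Case 2.* By the chain rule, $\pi$ can gain entropy only in a context. It gains at most $\log A$ from the action and $\log2$ from the transition.

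*Case 3.* The function $-\lambda t\log t-\phi(t)$ is concave. So for any distribution $\nu$ on $k$ points and any mass $\mu\le1$,
$$0\le k\phi(\mu/k)-\sum_j\phi(\mu\nu_j)\le\lambda\mu\,\mathrm{KL}(\nu,\mathrm{Unif}).$$
Apply this at each step to the $A$ pairs at $s_1$, the $A$ pairs of each context, and the $2A$ pairs at $s_\pm$. The masses of these groups do not depend on the policy. The left side of (3) is thus at most $\lambda\rho(\log A+4H\eta^2)\le\rho\gamma$, since $4H\eta^2\le\log2$ for small $c_0$.

By (2) and (3), $J(\pi^\circ)-J(\pi)\ge\rho(L\eta m(\pi)/2-\gamma)$. Hence every $\varepsilon$-optimal policy has $m\le1/8$, and a PAC algorithm has $\mathbb E[1-m(\hat\pi)]\ge(7/8)^2>3/4$.

We conclude as in Auer et al. (2002). Let $T$ be the budget, and fix $i$ and all $a_{i'}$ with $i'\ne i$. Let $P_a$ be the law of the interaction when $a_i=a$, and $P_0$ the law when $\theta(i,\cdot)\equiv\frac12$. With $n(i,a)$ the number of plays of $(i,a)$,
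$$\mathrm{KL}(P_0,P_a)\le4\eta^2\,\mathbb E_0n(i,a),\qquad\sum_a\mathbb E_0n(i,a)=T\rho/M.$$
The inequalities of Pinsker and Jensen give
$$\mathbb E[1-m(\hat\pi)]\le\frac1A+\sqrt{\frac{2\eta^2T\rho}{MA}}.$$
Therefore $T\ge MA/(32\rho\eta^2)=MAL^2/(32^3\gamma\varepsilon)$. ∎

Theorem 3.1 follows with $\gamma=4b/H$. Indeed, both entropies range from $0$ to at least $(H-1)\log(SA)$, so a multiple $\lambda$ with bias $b$ satisfies $\lambda\log(2A)\le\gamma$. The converse in Theorem 4.1 is case 3 with $\lambda=\beta$ and $\gamma=b\log(2A)$.

## B. Proof of the Upper Bound in Theorem 4.1

In this appendix $\lesssim$ hides absolute constants and powers of $\log(2KT/\delta)$. Since $g$ is increasing and subadditive, $J_\sigma$ differs from the true objective by at most $\beta g(1/T)\lesssim1/T$. It therefore suffices to treat $J_\sigma$.

### B.1 Curvature

For $y,y'\in[0,1]$ let $D(y,y')=\varphi(y')+\varphi'(y')(y-y')-\varphi(y)$. For vectors, $D$ is summed over coordinates.

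**Lemma B.1.** *Let $E(y,y')=\dfrac{\beta\kappa}{y'+\sigma+\kappa}\cdot\dfrac{(y-y')^2}{\max(y,y')+\sigma}$. Then $E/2\le D\lesssim E$.*

*Proof.* Put $z=y+\sigma$, $z'=y'+\sigma$ and $w=\beta\kappa/(z'+\kappa)$. Then
$$D=\int_{z'}^z\frac{\beta\kappa\,(z-t)}{t(t+\kappa)}\,dt.$$
For $\tau\ge1$ we use $\tau-1-\log\tau\ge(\tau-1)^2/(2\tau)$ and $\log\tau\le(1-1/\tau)(1+\log\tau)$.

If $z\ge z'$, put $\tau=z/z'$. Since $z'+\kappa\le t+\kappa\le(t/z')(z'+\kappa)$,
$$wz'(\tau-1-\log\tau)\le D\le w(z-z')\log\tau.$$
If $z<z'$, put $\tau=(z'+\kappa)/(z+\kappa)$. Then
$$\frac{w(z'-z)^2}{2z'}\le D\le\beta\kappa\,\frac{z'-z}{z'}\log\tau.$$
In both cases $\tau\le1+1/\sigma$, which gives the claim. ∎

We need two consequences. Young's inequality gives, for $y\ge y'$ and $e\ge0$,
$$e\,(y-y')\le\tfrac12D(y,y')+\tfrac K\beta\,e^2(y+\sigma)(y'+2\kappa).\tag{4}$$
Also, the second factor of $E$ is within a factor 4 of $(\sqrt{y+\sigma}-\sqrt{y'+\sigma})^2$, and the first is at most 1. Hence
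$$D(y,y'')\lesssim D(y',y'')+(\sqrt y-\sqrt{y'})^2.\tag{5}$$

### B.2 Linearization

Let $d^\star$ maximize $J_\sigma$ on $\mathcal K_p$, and put $r^\star=r+\varphi'(d^\star)$. These rewards lie in $[0,1+\log(1+T)]$ and do not depend on the data. Let $V^\star,Q^\star$ be the optimal value functions of the ordinary MDP $(p,r^\star)$. Define
$$\Gamma(x)=V_h^\star(s)-Q_h^\star(s,a),\qquad v(x)=\mathrm{Var}_{p(x)}(V^\star_{h+1}),\qquad e^t(x)=(\hat p_h^t-p_h)V^\star_{h+1}(s,a).$$

By first-order optimality, $d^\star$ maximizes $\langle r^\star,\cdot\rangle$ on $\mathcal K_p$. So it is realized by a Markovian policy $\pi^\star$ that uses only actions with $\Gamma=0$, at every state. Telescoping gives
$$J_\sigma(d^\star)-J_\sigma(d)=\langle\Gamma,d\rangle+D(d,d^\star)\qquad(d\in\mathcal K_p),\tag{6}$$
$$\langle r^\star,d\rangle=V_1^\star(s_1)-\langle\Gamma,d\rangle+\langle e^t,d\rangle\qquad(d\in\mathcal K_{\hat p^t}).\tag{7}$$
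The law of total variance under $\pi^\star$ gives $\langle d^\star,v\rangle\lesssim H^2$. Since also $v\lesssim H^2$,
$$\sum_x(d^\star(x)+\kappa)\,v(x)\lesssim H^2.\tag{8}$$

### B.3 Concentration Events

Each of the following holds for all $x$ and $t\le T$ with probability at least $1-\delta/3$. In the first two, $n=n^t(x)\ge1$.

- **(E1)** $\mathrm{KL}(\hat p^t(x),p(x))\le\alpha/n$.
- **(E2)** $|e^t(x)|\lesssim\sqrt{v(x)/n}+H/n$.
- **(E3)** $\sum_{t\le T}\big(d^{\pi^t}(x)+d^{\tilde\pi^t}(x)\big)/(n^t(x)\vee1)\lesssim1$.

For (E1) we use Jonsson et al. (2020, Proposition 1). With probability $1-\delta'$, the empirical law of $n$ i.i.d. samples on $S$ points satisfies, for all $n$,
$$n\,\mathrm{KL}(\hat p_n,p)\le\log(1/\delta')+(S-1)\log\big(e(1+n/(S-1))\big).$$
Event (E2) is Bernstein's inequality with a union bound over $x$ and $n\le2T$.

For (E3), let $X_t\in[0,2]$ be the number of visits to $x$ in round $t$, divided by $n^t(x)\vee1$. Then $\sum_tX_t\lesssim1$ surely. Moreover $\exp\sum_t(\mathbb E[X_t|\text{past}]/4-X_t/2)$ is a supermartingale, so Markov's inequality and a union bound apply.

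From now on we assume all three events.

### B.4 The Explorer

Let $U^t(\pi)$ and $\hat U^t(\pi)$ be the probabilities of being killed under $p$ and $\hat p^t$. Let $\omega_t=\max_\pi\hat U^t(\pi)$.

**Lemma B.2.** *Let $\pi$ be Markovian, with trajectory laws $q$ under $p$ and $\hat q$ under $\hat p^t$. Then*
$$\tfrac14\hat U^t(\pi)\le U^t(\pi)\le\tfrac94\hat U^t(\pi),\qquad\sum_m\big(\sqrt{q(m)}-\sqrt{\hat q(m)}\big)^2\le4\omega_t.$$
*Moreover, $\omega_t\lesssim\alpha K/T$ for all $t>T/2$.*

*Proof.* A killed trajectory makes a transition from $x$ only if $u^t(x)<1$. In that case $\mathrm{KL}(\hat p^t(x),p(x))\le u^t(x)/4$ by (E1). By the chain rule, the KL divergence from the killed law under $\hat p^t$ to the one under $p$ is at most $\hat U/4$.

The squared Hellinger distance $\sum(\sqrt\cdot-\sqrt\cdot)^2$ is at most the KL divergence. By data processing, $(\sqrt U-\sqrt{\hat U})^2\le\hat U/4$, which is the first claim.

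Let $s(m)$ be the probability of surviving trajectory $m$. Split each term of the Hellinger sum with weights $s(m)$ and $1-s(m)$. The first part is at most $\hat U/4$, and the second is at most $U+\hat U$. This gives the second claim.

Finally, the first claim yields
$$\max_\pi U^t(\pi)\le9U^t(\tilde\pi^t)\le9\langle d^{\tilde\pi^t},u^t\rangle.$$
By (E3), the right side sums over $t$ to $\lesssim\alpha K$. The left side is non-increasing in $t$ and at least $\omega_t/4$. ∎

In particular, some $T=\widetilde O(SK^2)$ and all larger values ensure $\omega_t\le\kappa$ for $t>T/2$. We assume this below.

### B.5 The Planner

Fix $t>T/2$ and drop it from the notation. We use the following vectors.

- $d$ and $\hat d$ are the visitation distributions of $\pi^t$ under $p$ and $\hat p$.
- $\hat d^\star$ is the visitation distribution of $\pi^\star$ under $\hat p$.
- $d^\circ(x)\le d^\star(x)$ is the probability that $\pi^\star$ reaches $x$ alive under $p$.
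- $j=(\sqrt d-\sqrt{\hat d})^2$ and $j^\star=(\sqrt{d^\star}-\sqrt{\hat d^\star})^2$, coordinatewise.

By Lemma B.2 and data processing, $j$ and $j^\star$ sum to at most $4\omega$ at each step. A trajectory through $x$ is killed with probability at least $u(x)$. Hence
$$\langle u,d^\circ\rangle=U(\pi^\star)\le3\omega,\qquad\|j\|_1+\|j^\star\|_1+\|d^\star-d^\circ\|_1+\langle u,\hat d+\hat d^\star+d^\star\rangle\lesssim H\omega.\tag{9}$$

**Lemma B.3.** *We have*
$$J_\sigma(d^\star)-J_\sigma(d)\lesssim\frac K\beta\sum_xv(x)(d^\star(x)+\kappa)\frac{d(x)+\sigma}{n(x)\vee1}+\Big(\frac{H^2}{\alpha\beta}+H^2\Big)\omega.$$

*Proof.* Optimality of $\hat d$ gives $\langle r+\varphi'(\hat d),\hat d^\star-\hat d\rangle\le0$. Apply (7), the equality $\langle\Gamma,\hat d^\star\rangle=0$, and the three-point identity for $D$. This yields
$$\langle\Gamma,\hat d\rangle+D(\hat d,d^\star)+D(\hat d^\star,\hat d)\le\langle e,\hat d-\hat d^\star\rangle+D(\hat d^\star,d^\star).\tag{10}$$
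The last term is $\lesssim H\omega$ by (5) and (9).

By (E2) and the trivial bound $|e|\lesssim H$, we can write $|e|\le e_1+e_2$ with $e_1,e_2\ge0$ and
$$e_1^2\lesssim\frac{v}{n\vee1}\mathbf 1\{u<1\}\lesssim\frac{H^2u}\alpha,\qquad e_2\lesssim Hu.$$
By (9), $e_2$ contributes $\lesssim H^2\omega$ to (10).

For $e_1$, set $k=\min(\hat d,4d)$ and $k'=\min(\hat d^\star,d^\circ)$. If $\hat d>4d$ then $\hat d\le4j$. Therefore, coordinatewise,
$$|\hat d-\hat d^\star|\le(k-d^\star)_++(k'-\hat d)_++\big[4j+(d^\star-d^\circ)+|d^\star-\hat d^\star|\big].$$
We have $e_1\lesssim H$ and $e_1|d^\star-\hat d^\star|\le e_1^2(d^\star+\hat d^\star)/H+Hj^\star$. So by (9) the bracket contributes $\lesssim H^2\omega$.

For the two positive parts we use (4), together with the fact that $D(\cdot,y')$ increases to the right of $y'$. We also use $\hat d\le2d+2j\le2d+8\kappa$. Coordinatewise,
$$e_1(k-d^\star)_+\le\tfrac12D(\hat d,d^\star)+\tfrac K\beta e_1^2(4d+\sigma)(d^\star+2\kappa),$$
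$$e_1(k'-\hat d)_+\le\tfrac12D(\hat d^\star,\hat d)+\tfrac K\beta e_1^2(d^\circ+\sigma)(2d+10\kappa).$$
The divergences are absorbed by the left side of (10). The remaining terms are
$$\lesssim\tfrac K\beta e_1^2(d+\sigma)(d^\star+\kappa)+\tfrac1\beta e_1^2d^\circ,$$
and $\langle e_1^2,d^\circ\rangle\lesssim H^2\omega/\alpha$ by (9). Thus $\langle\Gamma,\hat d\rangle+D(\hat d,d^\star)$ obeys the claimed bound.

It remains to pass from $\hat d$ to $d$. The sum of $\Gamma\ge0$ along any trajectory is $\lesssim H^2$, and $q\le2\hat q+2(\sqrt q-\sqrt{\hat q})^2$. Lemma B.2 then gives $\langle\Gamma,d\rangle\lesssim\langle\Gamma,\hat d\rangle+H^2\omega$. By (5) and (9), $D(d,d^\star)\lesssim D(\hat d,d^\star)+H\omega$. We conclude with (6). ∎

Average Lemma B.3 over $t>T/2$. Concavity of $J_\sigma$, (E3), (8) and Lemma B.2 give
$$J_\sigma(d^\star)-J_\sigma(d^{\hat\pi})\lesssim\frac{H^2K}{\beta T}+\frac{H^2SK}{T}.$$
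This is at most $\varepsilon/2$ for the stated $T$, which proves the theorem. ∎

## C. Proof of Theorem 5.1

**Instances and prior.** Use the hard family with $\rho=1$. In context $i$, action 1 has parameters $(r_i,\theta_i)$, and all other actions have $(\frac12,\frac12)$. Write
$$y_i=y^\pi(i,1),\qquad w_i=r_i-\tfrac12+L(\theta_i-\tfrac12).$$
By (2), $V^\pi=(1+L)/2+\langle y,w\rangle/M$.

Let $B=160b$. For small $c_0$ we have $B\le1/32$ and $\delta\le\varepsilon/B$. Draw all $w_i$ and $\theta_i$ independently:

- $w_i$ has the triangular density $\nu(w)=(B-|w|)_+/B^2$;
- $\theta_i$ has the symmetric triangular density $\mu$ on $\frac12\pm\frac1{4L}$, whose maximum is $4L$.

These determine $r_i\in[0,1]$. Every policy is within $B+b\le2B$ of optimal for $J$. So a PAC algorithm has expected suboptimality at most $\varepsilon+2B\delta\le3\varepsilon$ on each instance.

**Scores.** For each episode $t\le T$, draw the context $i_t$ and a bit $Y_t\sim\mathrm{Ber}(\theta_{i_t})$ in advance. The interaction can be simulated from these variables and independent randomness. The score for $\theta_i$ is
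$$Z_i=\sum_t\mathbf 1\{i_t=i\}\frac{Y_t-\theta_i}{\theta_i(1-\theta_i)}.$$
Given $\theta$ and the contexts, the $Z_i$ are independent, centered and independent of $w$. Also $\mathbb E[Z_i^2|\theta]\le n:=5T/M$.

Let $\hat y=y^{\hat\pi}$. The function $\bar y_i(r,\theta)=\mathbb E[\hat y_i|r,\theta]$ is a polynomial in $\theta$, and $\partial_{\theta_i}\bar y_i=\mathbb E[\hat y_iZ_i|r,\theta]$. We bound
$$I=\mathbb E\langle\hat y,Z\rangle/M$$
from both sides.

**The output must react to the data.** The density of $(r,\theta)$ is $\prod_i\nu(w_i)\mu(\theta_i)$, which is Lipschitz and compactly supported. Integrating by parts in $\theta_i$ at fixed $r$ gives
$$I=\frac1M\sum_i\mathbb E\Big[\bar y_i\Big(-L\frac{\nu'(w_i)}{\nu(w_i)}-\frac{\mu'(\theta_i)}{\mu(\theta_i)}\Big)\Big].$$
Define $e(w)=\frac1M\sum_i\mathbb E\big[\,|\hat y_i-\mathbf 1\{w>0\}|\ \big|\ w_i=w\big]\in[0,1]$. Since $\nu'(w)=-\mathrm{sign}(w)/B^2$ on $(-B,B)$ and $\int(\mu')_+=4L$,
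$$I\ge\frac L{B^2}\Big(B-\int_{-B}^Be(w)\,dw\Big)-4L.$$

The expected *unregularized* suboptimality equals $\int|w|e(w)\nu(w)\,dw$. It is at most $b+3\varepsilon\le4b$. On $B/8\le|w|\le7B/8$ we have $|w|\nu(w)\ge7/64$. Hence $\int e\le B/2+256b/7\le3B/4$, and
$$I\ge\frac L{4B}-4L\ge\frac L{8B}.\tag{11}$$

**A near-optimal output cannot react much.** Fix $\theta$, and hence $p$. For $w\in\mathbb R^M$ let
$$F(w)=\sup_\pi\big\{\langle y^\pi,w\rangle/M+\Psi(\pi,p)\big\}.$$
This function is convex, with slopes in $[0,1/M]$ in each coordinate. For $\zeta>0$, insert $\hat\pi$ into the supremum defining $F(w+\zeta Z)$. Conditionally on $\theta$, this gives
$$\zeta\,\mathbb E\langle\hat y,Z\rangle/M\le\mathbb E\big[F(w+\zeta Z)-F(w)\big]+3\varepsilon.$$

Let $f:\mathbb R\to\mathbb R$ be convex with slopes in $[0,1/M]$, and let $\xi$ be centered and bounded. Then $\mathbb Ef(t+\xi)-f(t)\ge0$ for all $t$, and
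$$\int_{\mathbb R}\big(\mathbb Ef(t+\xi)-f(t)\big)\,dt=\frac{\mathbb E\xi^2}2\big(f'(\infty)-f'(-\infty)\big)\le\frac{\mathbb E\xi^2}{2M}.$$
The identity is immediate for $f(t)=(t-t_0)_+$, and follows in general by integrating over $t_0$ against the measure $f''$.

Now condition on the contexts and add the $\zeta Z_i$ to $w$ one coordinate at a time. Since $\nu\le1/B$, we obtain $\mathbb E[F(w+\zeta Z)-F(w)]\le\zeta^2n/(2B)$. Averaging over $\theta$ and optimizing over $\zeta$ gives
$$I\le\sqrt{6n\varepsilon/B}.\tag{12}$$

By (11) and (12), $n\ge L^2/(384B\varepsilon)$. That is, $T\ge cML^2/(b\varepsilon)$, which is of order $H^3S/(b\varepsilon)$. ∎

## D. Proof of Theorem 5.2

We use two classical facts about a concave function $f$ on an open convex set (see McCann, 1997, Section 4). It has a second-order Taylor expansion almost everywhere, by Alexandrov's theorem. Moreover, for compact $E$, the integral $\int_E\det(-\nabla^2f)$ is at most the volume of the set of supergradients of $f$ on $E$.

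**Reduction.** Use the hard family with $\rho=1$. For each context step $h$ let
$$z_h=\frac1{S-3}\sum_{i\text{ at step }h}\ \sum_ay(i,a)\theta(i,a).$$
All state marginals are affine in $z$. Let $f(y,z)$ be the supremum of $\psi$ over the visitation distributions compatible with $(y,z)$. Then $f$ is concave on $(\Delta_A)^M\times[0,1]^{H'}$, with values in $[0,b]$. An $\varepsilon$-optimal policy yields an $\varepsilon$-maximizer of
$$J(y)=\frac{\langle r,y\rangle}M+\frac L{H'}\sum_hz_h+f(y,z).$$
This function is concave in $y$ for fixed $\theta$, and concave in $\theta$ for fixed $y$.

**A point of small curvature.** In each context choose $\lfloor A/2\rfloor$ disjoint pairs of actions. This gives $k\ge MA/3$ pairs $j=(i,a,a')$, with directions $v_j=\mathbf e_{i,a}-\mathbf e_{i,a'}$.

Let $s=1/(4A)$. Consider the slices $t\mapsto f(y'+\sum_jt_jv_j,z)$, where $\|y'-1/A\|_\infty\le s$ and $z\in[\frac14,\frac34]^{H'}$. Each slice is defined on $[-2s,2s]^k$. Its supergradients on $[-s,s]^k$ therefore have $\ell_1$ norm at most $b/s$, and fill a volume of at most $(2b/s)^k/k!$.

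By the two facts and Fubini's theorem, some point $(y^\circ,z^\circ)$ of such a slice has the following properties:

- $y^\circ\ge1/(2A)$ coordinatewise;
- $f$ has a second-order expansion there in all variables;
- $\det\Lambda_0\le(b/s^2)^k/k!\le(16ebA^2/k)^k$.

Here $\Lambda=-\nabla^2_{yy}f(y^\circ,z^\circ)$ acts on the tangent space of $(\Delta_A)^M$, and $\Lambda_0=(v_j^\top\Lambda v_{j'})_{j,j'}$.

**Local problem.** The derivative of $f$ along $\mathbf e_{i,a}-\mathbf e_{i,1}$ is at most $2Ab\le1/(2M)$ in absolute value. So we can choose $r(i,a)\in[0,1]$ such that $\langle r,y\rangle/M+f(y,z^\circ)$ is stationary at $y^\circ$. Also $|\partial_{z_h}f|\le4b$, so $L_h:=L+H'\partial_{z_h}f\ge L/2$.

Set $\theta(i,a)=z_h^\circ+\sqrt\varepsilon\,\xi(i,a)$, where $\sum_ay^\circ(i,a)\xi(i,a)=0$ for each $i$. Then $J(y^\circ)$ does not depend on $\xi$. At $y=y^\circ+\sqrt\varepsilon v$ we have $z-z^\circ=O(\varepsilon)$. Therefore, uniformly over bounded $v$ and $\xi$,
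$$\frac{J(y^\circ+\sqrt\varepsilon v)-J(y^\circ)}\varepsilon\longrightarrow\langle w(\xi),v\rangle-\tfrac12v^\top\Lambda v,\qquad w(\xi)(i,a)=\frac{L_h\xi(i,a)}M.\tag{13}$$
Let $G_\varepsilon(\xi)=(\sup_yJ(y)-J(y^\circ))/\varepsilon$, so that $G_\varepsilon(0)=0$. If one $y$ is $\varepsilon$-optimal for both $\xi$ and $\xi'$, concavity in $\theta$ gives
$$G_\varepsilon(\xi)+G_\varepsilon(\xi')\le2G_\varepsilon\big(\tfrac{\xi+\xi'}2\big)+2.\tag{14}$$

**Singular case.** Suppose $\Lambda v=0$ for some $v\ne0$. Take $\xi(i,a)=\zeta\big(v(i,a)-\sum_{a'}y^\circ(i,a')v(i,a')\big)$ with $\zeta>0$. Then $\langle w(\xi),v\rangle>0$, so (13) gives $G_\varepsilon(\pm\xi)\to\infty$.

By (14), for small $\varepsilon$ a PAC algorithm with budget $T$ must distinguish $\xi$ from $-\xi$. Pinsker's inequality then gives $T\varepsilon\|\xi\|_\infty^2\ge c$. Since $\zeta$ is arbitrary, $\varepsilon T\to\infty$.

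**Regular case.** Suppose $\Lambda\succ0$. By (13) and concavity in $y$, $G_\varepsilon(\xi)\to\frac12w(\xi)^\top\Lambda^{-1}w(\xi)$ uniformly on bounded sets. For small $\varepsilon$, (14) therefore implies
$$w(\xi-\xi')^\top\Lambda^{-1}w(\xi-\xi')\le9.\tag{15}$$

Draw $\vartheta$ uniformly from $[-\eta,\eta]^k$. On the pair $j=(i,a,a')$ set
$$\big(\xi(i,a),\xi(i,a')\big)=\vartheta_j\,\frac{\big(y^\circ(i,a'),\,-y^\circ(i,a)\big)}{y^\circ(i,a)+y^\circ(i,a')},$$
and set $\xi=0$ elsewhere. Then $\bar w_j:=\langle w(\xi),v_j\rangle=L_h\vartheta_j/M$. Restricting the variational formula for $w^\top\Lambda^{-1}w$ to the span of the $v_j$ gives $w^\top\Lambda^{-1}w\ge\bar w^\top\Lambda_0^{-1}\bar w$.

By (15), the set of $\vartheta$ for which a given $y$ is $\varepsilon$-optimal lies in an ellipsoid of volume at most
$$\Big(\frac{6M}L\Big)^k\Big(\frac{2\pi e}k\Big)^{k/2}\sqrt{\det\Lambda_0}\le\Big(\frac{C\sqrt b}L\Big)^k.$$
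With $\eta=e^2C\sqrt b/L$, this set has prior probability at most $e^{-2k}$.

We finish with a volume form of Fano's inequality, as in Duchi & Wainwright (2013). The algorithm succeeds with probability at least $7/8$. If its data came from $\xi=0$, independently of $\vartheta$, it would succeed with probability at most $e^{-2k}$. The KL divergence between these two joint laws is at most $6T\varepsilon\eta^2$. By data processing,
$$6T\varepsilon\eta^2\ge\tfrac74k-\log2\ge k.$$
Thus $\varepsilon T\ge cMAL^2/b$, which is of order $H^3SA/b$. ∎

## E. Proof of Proposition 5.3

For $H=2$, acting greedily at the second step leaves a bandit with rewards in $[0,2]$ and means $\theta_a$. Split the actions into $k=\lceil A^{1/3}\rceil$ nonempty blocks of size $O(A/k)$, and let $\lambda=b/\log A$.

Let $\Psi$ be $\lambda$ times the entropy of the first action conditional on its block. It is concave and has bias $b$. The optimal regularized value is $\max_BF_B(\theta)$, where
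$$F_B(\theta)=\lambda\log\sum_{a\in B}e^{\theta_a/\lambda}.$$
We may assume $\varepsilon\le\lambda$ at a logarithmic cost. The algorithm has three phases, each succeeding with probability $1-\delta/3$.

**Coarse estimates.** With $\widetilde O(A/\lambda^2)$ samples, find $\hat\theta$ such that $\|\hat\theta-\theta\|_\infty\le\lambda$. Let $q_B$ be the softmax of $\hat\theta/\lambda$ on $B$. Let $\phi_a(t)=\exp(\mathrm{clip}((t-\hat\theta_a)/\lambda,-1,1))$. Then
$$F_B(\theta)=F_B(\hat\theta)+\lambda\log\mathbb E_{a\sim q_B}\phi_a(\theta_a).$$

**Choosing a block.** We estimate this expectation by multilevel Monte Carlo (Giles, 2008). Draw $a\sim q_B$, and let $X_l$ be $\phi_a$ evaluated at the mean of $\lceil4^l/\lambda^2\rceil$ samples of $a$. Set $X_{-1}=0$.

The function $\phi_a$ is $(e/\lambda)$-Lipschitz. So $X_l$ has bias $O(2^{-l})$, and $X_l-X_{l-1}$, computed with the same $a$, has sub-Gaussian norm $O(2^{-l})$.

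Take levels $l\le l_0$, where $2^{l_0}$ is a large constant times $\lambda/\varepsilon$. At level $l$, $\widetilde O(4^{-l}\lambda^2/\varepsilon^2)$ independent repetitions estimate $\mathbb E[X_l-X_{l-1}]$ to within $c\varepsilon/(\lambda(l_0+1))$. Each level costs $\widetilde O(1/\varepsilon^2)$ samples. Since $\phi_a\ge1/e$, this determines each $F_B(\theta)$ to within $\varepsilon/4$. Choose the block $B$ with the largest estimate.

**Solving that block.** Sample each $a\in B$ another $\widetilde O\big(1/\lambda^2+|B|q_B(a)/(\lambda\varepsilon)\big)$ times, obtaining estimates $\tilde\theta$. Output the softmax of $\tilde\theta/\lambda$ on $B$.

Between $\theta$ and $\tilde\theta$, the Hessian of $F_B$ is at most $e^4\,\mathrm{diag}(q_B)/\lambda$. The loss within the block is therefore at most
$$\frac{e^4}{2\lambda}\sum_{a\in B}q_B(a)(\tilde\theta_a-\theta_a)^2\le\frac\varepsilon2.$$

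The total cost is $\widetilde O\big(A/b^2+k/\varepsilon^2+A/(kb\varepsilon)\big)$. At $\varepsilon=b/A^{1/3}$, each term is $\widetilde O(A^{2/3}/(b\varepsilon))$. ∎
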